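# TWO THRESHOLDS FOR THE UPDATE PARAMETER OF A DAMPED INFEASIBLE INTERIOR-POINT ALGORITHM FOR LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay, Papp and Takács proved that an infeasible full-Newton step algorithm with one centering step is polynomial for the update parameter $\theta=1/(8n)$. In their implementation $\theta=1/2$, a ratio test shortens the steps, and the barrier parameter is still multiplied by $1-\theta$ in every major iteration. We determine how far $\theta$ can be increased in this way, for step fractions in $[0.9,1)$ and from the starting point of their theorem. For $C/n\le\theta\le1/2$, the damped algorithm needs at least $2^{2^{n/7}}$ major iterations on a problem of polynomial bit size. This holds with a bounded number of centering steps and with centering to a tolerance; $C$ depends on that number and on the step fraction. With centering to a tolerance there is a second threshold: the number of major iterations is at most doubly exponential for $\theta\le1/(500\sqrt n)$, and can be infinite for $C/\sqrt n\le\theta\le1/2$. With exactly one centering step, every fixed $\theta\le1/2$ fails on some problem.

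## 1. Introduction

This paper studies the limits of the infeasible interior-point method (IIPM) for linear optimization (LO) given by Darvay, Papp and Takács [4]. Full-Newton step IIPMs go back to Roos [10], whose major iteration consists of a feasibility step and up to three centering steps. Using the direction of Darvay [3], the authors of [4] showed that one centering step suffices. Roos [11] later removed the centering steps. All these results take $\theta$ of order $1/n$. Gu and Roos [6] disproved a conjecture from [10] that would have allowed the order $1/\sqrt n$.

The example in [6] concerns a quantity in the analysis of full steps. It leaves open what happens if a larger $\theta$ is used and an overlong step is simply shortened, as in Section 8 of [4]. One might expect to lose a polynomial factor at worst.

We show that much more is lost. We assume a step fraction $\rho\in[0.9,1)$, a fixed $\theta\le1/2$, and the starting point and boundedness assumption of [4, Theorem 7.6]. Centering follows rule (F), with between 1 and $K$ damped steps, or rule (T), which restores proximity at most $1/4$. We write $L$ for the bit size of the input, including the parameters.

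| Update parameter | Centering | Worst-case number of major iterations | Theorem |
|---|---|---|---|
| $\theta\le1/(120n)$ | (T) | $O(L/\theta)$ | 6.3 |
| $\theta\ge C(\rho,K)/n$ | (F) or (T) | at least $2^{2^{n/7}}$, with $L=\mathrm{poly}(n)$ | 5.3 |
| $\theta\le1/(500\sqrt n)$ | (T) | at most $2^{4^n+\mathrm{poly}(L)}$ | 6.3 |
| $\theta\ge C/\sqrt n$ | (T) | infinite | 7.1 |
| $\theta^8\ge C/((1-\rho)n)$, $n$ odd | one step | infinite | 7.2 |

Thus the order $1/n$ in [4] is the largest for which the damped algorithm is polynomial.

The closest earlier lower bounds concern polynomial-time methods. Todd and Ye [12] obtained the order $n^{1/3}$. The bounds of Allamigeon et al. [1, 2] are exponential in the dimension, but need data of exponential bit size. Failure to reach a solution is known for affine scaling (Mascarenhas [8]) and for nonconvex problems (Wächter and Biegler [13]). The danger of reducing the gap faster than the infeasibility is also well known, and Kojima, Megiddo and Mizuno [7] guard against it. Our results quantify this danger for LO.

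The constructions use several known ideas. Repeated constraints were used to move the central path by Deza, Nematollahi and Terlaky [5], and nested minima and sums appear in [1]. Murty [9] found parametric problems with exponentially many breakpoints. Ours is built from the tent map, in the manner of Yarotsky [14].

Products, quotients, roots and inequalities of vectors are componentwise. We write $e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, and $[t]_+=\max\{t,0\}$. Constants in $O(\cdot)$ are absolute.

Sections 2 and 3 describe the problems and the algorithm. Sections 4 and 5 prove the doubly exponential lower bound. Section 6 gives the upper bounds, and Section 7 the examples of non-termination.

## 2. The Linear Optimization Problem and Its Perturbations

Let $A$ have $n$ columns and full row rank, and consider

$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

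As in [4], we assume that an optimal solution $(\bar x,\bar y,\bar s)$ satisfies $\|\bar x+\bar s\|_\infty\le\zeta$. The start is $x^0=s^0=\zeta e$, $y^0=0$, $\mu_0=\zeta^2$. After dividing $b$ and $c$ by $\zeta$, we may take $\zeta=1$.

Put $r_b^0=b-Ax^0$ and $r_c^0=c-A^Ty^0-s^0$. For $0<\nu\le1$, a *$\nu$-point* is a solution of

$$Ax=b-\nu r_b^0,\qquad A^Ty+s=c-\nu r_c^0,\qquad x,s>0.$$

In the examples it is convenient to use any start with

$$x^0,s^0>0,\qquad x^0s^0=e,\qquad \bar x/x^0+\bar s/s^0\le e.\tag{1}$$

Multiplying $c_i$ and the $i$th column of $A$ by $x_i^0$, and shifting $y$ by $y^0$, gives the standard start with $\zeta=1$. The steps below are invariant under this normalization. The stopping test always refers to the normalized problem.

The following standard identity is also used in [4, 10].

**Lemma 2.1** *Let $\tilde x=\nu x^0+(1-\nu)\bar x$ and $\tilde s=\nu s^0+(1-\nu)\bar s$. Every $\nu$-point satisfies $x-\tilde x\in\ker A$, $s-\tilde s\in\operatorname{range}A^T$ and*

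$$\tilde s^Tx+\tilde x^Ts\le x^Ts+n\nu .$$

*Proof.* The inclusions follow by substitution. They give $(x-\tilde x)^T(s-\tilde s)=0$, and (1) gives $\tilde x^T\tilde s\le n\nu$. □

## 3. The Damped Primal-Dual Algorithm

Let $v=\sqrt{xs/\mu}$. The directions of [4] solve

$$A\Delta x=\vartheta r_b^0,\qquad A^T\Delta y+\Delta s=\vartheta r_c^0,\qquad s\Delta x+x\Delta s=2(\sqrt{\mu xs}-xs),\tag{2}$$

with $\vartheta=\theta\nu$ for a feasibility step and $\vartheta=0$ for a centering step. Throughout,

$$0<\theta\le\tfrac12,\qquad 0.9\le\rho<1,\qquad \eta=1-\rho .$$

A *damped step* has length $\alpha=\min\{1,\rho\alpha_{\max}\}$, where $\alpha_{\max}$ is the largest length that keeps $x,s\ge0$. We consider two centering rules.

- **(F)** Take at least one and at most $K$ damped centering steps.
- **(T)** Move, by any procedure, to a $\nu$-point with $\|e-v\|\le1/4$.

Such a point exists, because $\tilde x,\tilde s>0$. Under (T) we count only major iterations, and we put $K=1$ in the constants.

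> **begin**
> &emsp;$(x,y,s):=(x^0,y^0,s^0)$; $\mu:=1$; $\nu:=1$;
> &emsp;**while** $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}\ge\epsilon$ **do begin**
> &emsp;&emsp;take a damped feasibility step, of length $\alpha$;
> &emsp;&emsp;$\nu:=(1-\alpha\theta)\nu$; $\mu:=(1-\theta)\mu$;
> &emsp;&emsp;center by rule (F) or (T);
> &emsp;**end**
> **end.**

FIGURE 1. Damped infeasible primal-dual algorithm

For $\theta=1/(8n)$ and one centering step, the estimates in [4, Section 7] bound all relative changes by $0.76$. No step is then shortened, and Figure 1 is the algorithm analysed there.

Section 8 of [4] multiplies $\nu$ by $1-\theta$ even after a shortened step. Read literally, this leaves a residual that is never removed, so we let $\nu$ follow the actual residual. That section also uses a heuristic starting point, whereas we keep the one of the theorem. Separate primal and dual step lengths are treated in Remark 7.3.

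An index $k$ refers to the beginning of major iteration $k\ge0$.

**Lemma 3.1** *A step whose length $\alpha$ is at most the damped length gives $x^+\ge\eta x$, $s^+\ge\eta s$ and*

$$x^+/x+s^+/s=2(1-\alpha)e+2\alpha e/v.\tag{3}$$

*With $\mu$ unchanged,*

$$\eta v\big((1-\alpha)v+\alpha e\big)\le(v^+)^2\le\big((1-\alpha)v+\alpha e\big)^2\le(1-\alpha)v^2+\alpha e.\tag{4}$$

*Proof.* The first assertions follow from the ratio test and (2). Of the two ratios in (3), one is at least half their sum and the other is at least $\eta$. Their product is at most the square of their mean. The last inequality is convexity. □

We define

$$\lambda_k=\nu_k/\mu_k,\qquad g_k=\max\{\|x^ks^k\|_\infty,\,2\mu_k\}.$$

The *lag* $\lambda_k$ is nondecreasing, and $\nu_{k+1}\ge\nu_k/2$.

**Lemma 3.2** *The sequence $g_k$ is nonincreasing, and $xs\le g_ke$ along the $k$th feasibility step. For $k\ge l$,*

$$g_k\le2\nu_k/\lambda_l+g_l(\nu_k/\nu_l)^2 .$$

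*In particular, $g_k\le4\nu_k$.*

*Proof.* By (4), under either rule, $g_{k+1}\le\max\{(1-\alpha)g_k+\alpha\mu_k,\,2\mu_{k+1}\}$. The bound along the step also follows from (4). The displayed inequality follows by induction, using $\mu_k\le\nu_k/\lambda_l$, $1-\alpha/2\le1-\alpha\theta$ and $1-\alpha\le(1-\alpha\theta)^2$. For the last claim take $l=0$. □

**Lemma 3.3** *Let $A$ be block diagonal. Suppose that after the $k$th feasibility step every block has a basis $B$, with complement $N$ in the block, such that the entries of $A_B^{-1}A_N$ have modulus at most $\Gamma$ and*

$$x_is_j\ge3n\Gamma g_k\qquad(i\in B,\ j\in N).$$

*Then $g_{k+1}\le\exp(-\theta/4)\,g_k$.*

*Proof.* Under (T) we have $g_{k+1}=2\mu_{k+1}\le(1-\theta)g_k$. Under (F), consider the first centering direction in one block. Let $t$ be the largest of the numbers $|\Delta x_i|/x_i$ for $i\in B$ and $|\Delta s_j|/s_j$ for $j\in N$.

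By (2), $|s_j\Delta x_j|$ and $|x_i\Delta s_i|$ are at most $(2+t)g_k$. Since

$$\Delta x_B=-A_B^{-1}A_N\Delta x_N,\qquad \Delta s_N=(A_B^{-1}A_N)^T\Delta s_B,$$

we get $t\le(2+t)/3$, so $t\le1$. Then (2) gives $\Delta x\ge-3x$ and $\Delta s\ge-3s$, whence $\alpha\ge0.3$. By (4), $g_{k+1}\le\max\{0.85,1-\theta\}g_k$, which proves the claim. □

Let $\kappa=\frac12\eta^{(K+1)/2}$. An iteration is *short* if its feasibility step has $\alpha<3/4$. It is *regular* if it is not short and $\kappa^6\mu_ke\le xs\le9\mu_ke$ at both ends of that step.

**Lemma 3.4** *If $D$ of the first $k$ iterations are short, then at most $2D$ of them are not regular.*

*Proof.* Define a counter by $j_0=0$, with $j_{k+1}=j_k+1$ after a short iteration and $j_{k+1}=[j_k-1]_+$ otherwise. Put $u_k=\min\{1,\min_i v_i^k\}$ and $V_k=\max\{1,\|v^k\|_\infty\}$. We claim that

$$u_k\ge\kappa^{3+j_k},\qquad V_k\le3\cdot2^{j_k/2}.$$

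Under (T) this is immediate. Under (F), (4) always gives $u_{k+1}\ge\kappa u_k$ and $V_{k+1}\le\sqrt2V_k$. If $\alpha\ge3/4$, it gives $u_{k+1}\ge\kappa\sqrt{u_k}$ and $V_{k+1}\le\sqrt2(V_k+3)/4$. The claim follows by induction.

By the claim and (4), an iteration that is not short and has $j_k=0$ is regular. Every other iteration changes the counter, which increases $D$ times and decreases at most $D$ times. □

## 4. A Family of Problems

In Sections 4 and 5, $n$ is sufficiently large in terms of $\rho$ and $K$. Set

$$d=\lfloor(n-4)/6\rfloor,\quad m=n-5d-4,\quad Q=4^{d+2},\quad \Lambda=2^{8d},\quad \delta=Q^{-16d},\quad h=2^{-d}\delta .$$

Then $m\ge d\ge n/7$. Our problem has two independent blocks. The first creates the lag $\Lambda$, and the second turns this lag into a long run.

We specify each block by its dual slacks $s(y,\nu)=c-\nu r_c^0-A^Ty$. Any affine functions of $(y,\nu)$ may be prescribed, provided that we take $s^0=s(y^0,1)>0$ and $x^0=e/s^0$.

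**The first block** has dual variables $p_0,p_1,q$, all starting at 1. With $\ell_j(\nu)=Q^j\nu+Q^{-j}$, its slacks are

$$\ell_j(\nu)-p_{j\bmod2}\quad(d\le j\le2d),\qquad 2^ip_0+2^{-i}p_1-q\quad(-d\le i\le d),$$

together with $p_0$, $p_1$ and $m$ copies of $q$.

Let $\hat p_0$ and $\hat p_1$ be the minima of $\ell_j(\nu)$ over even and odd $j$, respectively. Put

$$f_i=2^i\hat p_0+2^{-i}\hat p_1,\qquad \hat q=\min_if_i .$$

Let $\hat s(\nu)$ be the slack vector at $(\hat p_0,\hat p_1,\hat q)$, and let $\bar s=\hat s(0)$. Exactly three entries of $\bar s$ vanish, namely those with $j=2d-1$, $j=2d$ and $i=d$. They form a basis $B_1$. We set $\bar x=Q^{-5d}x^0$ on $B_1$, $\bar x=0$ elsewhere, and $b=A\bar x$.

For $0\le\nu\le Q^{-2d}$ we have $\hat p_0,\hat p_1\le2Q^{1-d}$. The initial slacks in the two displayed families are at least $Q^j/2$ and $(2^i+2^{-i})/2$. Hence, for such $\nu$, every nonnegative slack vector of this block satisfies

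$$s\le4Q^{1-d}s^0.\tag{5}$$

**The second block** has dual variables $y_1,\dots,y_d$, starting at $y_i^0=-4^i$, and $b_i=8^{-i}/2$. With the convention $y_0=\nu$, its slacks are

$$s_{i1}=2y_{i-1}-y_i,\qquad s_{i2}=2\delta-2y_{i-1}-y_i\qquad(1\le i\le d).$$

Their initial values lie in $[4^i/2,\,2\cdot4^i]$. An optimal solution is given by $\bar y=0$, $\bar x_{i2}=0$ and $\bar x_{i1}=b_i+2\bar x_{i+1,1}\le\frac238^{-i}$. Here and below, terms with index $d+1$ are zero.

These bounds and (5) show that (1) holds. The normalized data are rational numbers with $O(n^2)$ bits each. The slack $s_{11}$ shows that the normalized problem has $\|r_c^0\|\ge1/3$.

The next lemma provides $d^2$ values of $\nu$ at which some slack has a corner of relative width $O(\kappa^{-6}/n)$.

**Lemma 4.1** *There are $d^2$ numbers $\gamma\in[2Q^{-5d},Q^{-2d}/4]$, any two differing by a factor greater than 2, with the following property. For each $\gamma$ there are a slack $s_*$ and a number $a>0$ such that*

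$$\big|s_*/a-[\nu/\gamma-1]_+\big|\le\omega:=\frac{3456}{\kappa^6m}$$

*at every $\nu$-point with $\gamma/2\le\nu\le4\gamma$ that satisfies $\kappa^6\mu e\le xs\le9\mu e$ for some $\mu\ge\nu/\Lambda$.*

*Proof.* We work in the first block. Consider a $\nu$-point with these bounds on $xs$ and with $Q^{-5d}\le\nu\le Q^{-2d}$. Then $\tilde x\le2\nu x^0$, so (5) gives $\tilde xs\le8\Lambda Q^{1-d}\mu e\le\frac12\kappa^6\mu e$. Thus $x'=x-\tilde x\in\ker A$ satisfies $\frac12\kappa^6\mu e\le x's\le9\mu e$.

We have $x'^T(s-\hat s)=0$. Separating the $m$ copies of $q$ gives

$$\frac{\kappa^6m}{2}\cdot\frac{\hat q-q}{\hat q}\le9\sum_l[1-\hat s_l/s_l]_+,$$

where $l$ runs over the remaining slacks. The slacks $p_0,p_1$ contribute zero. The other terms are at most $\hat p_{j\bmod2}/\ell_j$ and $\hat q/f_i$, respectively.

Suppose that numbers $a_1R^i+a_2R^{-i}$, with $a_1,a_2>0$, $R\ge2$ and distinct integers $i$, have minimum $\phi$. Then their reciprocals sum to at most $8/\phi$. Indeed, the larger summand is at least $\phi/2$, and each choice of the larger summand gives a geometric series. Applying this to even $j$, to odd $j$ and to $i$, we obtain

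$$0\le\hat q-q\le\frac{432}{\kappa^6m}\,\hat q.\tag{6}$$

For the slack with index $i$,

$$s_i-\hat s_i=(\hat q-q)-\big(2^i(\hat p_0-p_0)+2^{-i}(\hat p_1-p_1)\big).$$

If $i$ minimizes $f_i$, the subtracted term lies in $[0,\hat q-q]$. At a neighbouring index it is at most twice as large. In both cases

$$|s_i-\hat s_i|\le\hat q-q.\tag{7}$$

Now fix $d\le j<2d$ and $0\le i<d$. Put

$$r=2^{2i+1}\le Q/32,\qquad \tau_i=\frac{r-1/Q}{1-r/Q}\in\Big[r,\frac{32r}{31}\Big],\qquad \gamma=\tau_iQ^{-2j-1}.$$

These numbers $\gamma$ have the stated range and separation. For $\gamma/2\le\nu\le4\gamma$, the number $\tau=Q^{2j+1}\nu$ lies in $[1,Q/7]$.

Assume that $j$ is even. For odd $j$, exchange $p_0$ and $p_1$, which reverses the signs of the indices $i$. The identity $\ell_{l+2}-\ell_l=(Q^2-1)Q^l(\nu-Q^{-2l-2})$ shows that

$$\hat p_0=\ell_j=Q^{-j}(1+\tau/Q),\qquad \hat p_1=\ell_{j+1}=Q^{-j}(\tau+1/Q).$$

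The ratio $\hat p_1/\hat p_0$ equals $r$ at $\tau_i$. It increases with $\tau$, while its quotient by $\tau$ decreases. It therefore lies in $[r/2,4r]$, so the minimum $\hat q$ is attained at $i$ or $i+1$. Moreover,

$$f_i-f_{i+1}=a(\nu/\gamma-1),\qquad a=2^{-i-1}Q^{-j}(r-1/Q)\ge\tfrac78\,2^iQ^{-j}.$$

Hence $\hat s_i=a[\nu/\gamma-1]_+$ and $\hat q\le f_{i+1}\le\frac{48}{7}2^iQ^{-j}\le8a$. The lemma follows from (6) and (7). □

**Lemma 4.2** *Consider $\nu$-points with $\nu\le\delta$ and $xs\le ge$, where $g\le\delta$. Let $E=32^dg$.*

*(a) For every multiple $\beta$ of $h$ in $(0,\delta)$, there are a slack $s_*$ and a number $a\ge4$ such that $|s_*-a(\nu-\beta)|\le E$ whenever $\beta\le\nu\le\beta+h$.*

*(b) If $\operatorname{dist}(\nu,h\mathbb Z)\ge E$, then each block has a basis for which the entries of $A_B^{-1}A_N$ have modulus at most $2^d$, and $x_is_j\ge3n2^dg$ for $i\in B$, $j\in N$.*

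*Proof.* In the second block let $\pi_i=x_{i1}+x_{i2}$. Its $i$th equation says that $\pi_i-2x_{i+1,1}+2x_{i+1,2}$ is within $3\delta$ of $8^{-i}/2$. Backward induction gives $\frac148^{-i}\le\pi_i\le\frac348^{-i}$. Therefore $\min\{s_{i1},s_{i2}\}\le8^{i+1}g$.

The tent map $T(y)=\min\{2y,2\delta-2y\}$ is 2-Lipschitz, and $y_i=T(y_{i-1})-\min\{s_{i1},s_{i2}\}$. Thus $|y_i-T^i(\nu)|\le\frac438^{i+1}g$. Every slack is therefore within $8^{d+2}g\le E$ of its value at the point $y_i=T^i(\nu)$.

At that point one slack of the $i$th pair is zero. The other is $|4T^{i-1}(\nu)-2\delta|$, which is $2^{i+1}$ times the distance from $\nu$ to the odd multiples of $2^{-i}\delta$. Every $\beta$ in (a) is such an odd multiple for some $i\le d$. This proves (a).

For (b), let $B$ consist of the zero slacks just described. Then $s_N\ge3E$, so $x_N\le32^{-d}$ and $x_B\ge8^{-d-1}$. This gives $x_is_j\ge\frac384^dg\ge3n2^dg$. The homogeneous dual equations have the form

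$$\Delta y_i=\pm2\Delta y_{i-1}-\Delta s_{B,i},\qquad \Delta s_{N,i}=\Delta s_{B,i}\mp4\Delta y_{i-1},\qquad \Delta y_0=0,$$

so the entries of $A_B^{-1}A_N$ are bounded by $2^d$.

In the first block take $B=B_1$. Its columns are $(1,0,0)^T$, $(0,1,0)^T$ and $(-2^d,-2^{-d},1)^T$, so the same bound on the entries holds. We have $\tilde x_B,\tilde s_N\ge Q^{-7d}/2$. By Lemma 2.1, the entries of $x_N$ and $s_B$ are at most $4nQ^{-9d}$. The same is true of $\tilde x_N=\nu x_N^0$ and $\tilde s_B=\nu s_B^0$.

The inclusions of Lemma 2.1 now bound the entries of $x_B-\tilde x_B$ and $s_N-\tilde s_N$ in modulus by $4n^22^dQ^{-9d}\le Q^{-7d}/4$. Hence $x_is_j\ge Q^{-14d}/16\ge3n2^dg$. □

## 5. Analysis of the Algorithm

We apply the algorithm to the problem of Section 4, with $\epsilon=h/3$ and $\theta\ge C/n$. The constant $C=C(\rho,K)$ is sufficiently large. Since $\theta\le1/2$, this also makes $n$ large.

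We may assume that the algorithm stops. It cannot stop while $\nu\ge h$. For $0\le j<2^d$, let $k_j$ be the last index with $\nu_k\ge\delta-jh$.

**Lemma 5.1** *One has $g_{k_0}\le5\delta/\Lambda$.*

*Proof.* Let $l$ be the first index with $\nu_l\le Q^{-5d}$. We first show that $\lambda_l\ge\Lambda$. Suppose not.

For a number $\gamma$ from Lemma 4.1, choose $k$ with $\nu_{k+1}\le\gamma<\nu_k$. Then $1\le k<l$, and $\nu_{k-1},\nu_k,\nu_{k+1}\in[\gamma/2,4\gamma]$. Write $t_k=\nu_k/\gamma-1$. If iterations $k-1$ and $k$ were both regular, Lemma 4.1 and the ratio test would give

$$\eta(t_k-\omega)\le\omega,\qquad \eta(t_{k-1}-\omega)\le t_k+\omega .$$

Thus $t_{k-1}\le4\omega/\eta^2$. On the other hand, $t_{k-1}\ge\nu_{k-1}/\nu_k-1\ge3\theta/4$. Since $m\ge n/7$, this is impossible for large $C$.

Different numbers $\gamma$ give different indices $k$. Hence at least $d^2/2$ of the first $l$ iterations are not regular. By Lemma 3.4, at least $d^2/4$ are short. Each short iteration multiplies the lag by at least $(1-3\theta/4)/(1-\theta)\ge\exp(\theta/4)$. Therefore

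$$\log\lambda_l\ge\theta d^2/16\ge Cd/112>\log\Lambda,$$

a contradiction.

Finally, $\nu_l\ge Q^{-5d}/2$ and $\nu_{k_0}<2\delta$. Lemma 3.2 gives $g_{k_0}\le4\delta/\Lambda+32\delta^2Q^{5d}\le5\delta/\Lambda$. □

The time needed to approach a multiple of $h$ grows with $\log(1/g_k)$, and during this time centering decreases $g_k$ geometrically. To make this precise, put

$$\chi=\log(2/\eta),\qquad H_j=\log\frac{h}{2\cdot32^dg_{k_j}} .$$

By Lemmas 3.2 and 5.1, $H_j\ge H_0\ge\log(4^d/10)\ge2\chi$.

**Lemma 5.2** *For $1\le j<2^d$,*

$$k_j-k_{j-1}\ge\frac{H_{j-1}}{2\chi},\qquad H_j\ge\Big(1+\frac{\theta}{8\chi}\Big)H_{j-1}.$$

*Proof.* Let $\beta=\delta-jh$, $E=32^dg_{k_{j-1}}$ and $t_k=\min\{h,[\nu_k-\beta]_+\}$. We claim that

$$t_{k+1}\ge\eta t_k-E\qquad(k\ge k_{j-1}).\tag{8}$$

This is clear if $t_k=0$ or $t_{k+1}=h$. Otherwise the $k$th feasibility step passes through a $(\beta+t_k)$-point and then through a $(\beta+t_{k+1})$-point. Each slack is affine along the step and obeys the ratio test. Its value at the second point is therefore at least $\eta$ times its value at the first. Lemmas 3.2 and 4.2(a) give $at_{k+1}+E\ge\eta(at_k-E)$, which implies (8).

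Let $k'\ge k_{j-1}$ be the last index with $t_{k'}>h/2$, and let $J=\lfloor H_{j-1}/\chi\rfloor\ge H_{j-1}/(2\chi)$. By (8), $t_{k+1}\ge\eta t_k/2$ whenever $t_k\ge2E/\eta$. Induction yields

$$E\le(\eta/2)^ih/2\le t_{k'+i}\le h/2\qquad(1\le i\le J).$$

In particular, $k'+J\le k_j$. By Lemmas 4.2(b) and 3.3, each of the iterations $k',\dots,k'+J-1$ multiplies $g_k$ by at most $\exp(-\theta/4)$. Thus $H_j\ge H_{j-1}+\theta J/4$. □

**Theorem 5.3** *For every $\rho\in[0.9,1)$ and $K\ge1$ there is a constant $C$ with the following property. For every $n\ge2C$ there are an LO problem with $n$ variables and $\|\bar x+\bar s\|_\infty\le1$, and an accuracy $\epsilon$, all given by numbers of $O(n^2)$ bits, such that for every $\theta\in[C/n,1/2]$ the algorithm, started at $(e,0,e)$ with rule (F) or (T), performs at least*

$$2^{2^{n/7}}$$

*major iterations.*

*Proof.* By Lemma 5.2, the number of iterations is at least $(1+\theta/(8\chi))^{2^d-2}$. Now use $d\ge n/6-2$ and $\theta\ge1/n$, with $n$ large. □

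With $\theta=1/(8n)$, the same problem is solved to the same accuracy in $O(n^3)$ steps, by [4, Theorem 7.6].

## 6. Termination of the Algorithm

In this section the problem is arbitrary, the start is the standard one, and centering follows rule (T).

Let $z=(x,s)$. After eliminating $y$, the equations of a $\nu$-point take the form $Mz=f+\nu r$, where $\ker M=\ker A\times\operatorname{range}A^T$. Define

$$\psi(z)=\min\{\|u/z\|:Mu=r\}.$$

**Lemma 6.1** *At a $\nu$-point with $\|e-v\|\le1/4$ and $\mu\le\nu$, we have $\psi\le6n/\mu$, and the feasibility step satisfies*

$$\|\Delta z/z\|_\infty\le\tfrac23+4\theta\nu\psi,\qquad \alpha\ge\frac1{1+5\theta\nu\psi}.$$

*Proof.* Lemma 2.1 gives $\|z\|_1\le3n$. The vector $u=(e-\bar x,e-\bar s)$ satisfies $Mu=r$ and has entries in $[0,1]$. Since $xs\ge\frac9{16}\mu e$, we get $\psi\le6n/\mu$.

Now let $u=(u_x,u_s)$ attain $\psi$, and write $\Delta z=-\theta\nu u+(h_x,h_s)$ with $(h_x,h_s)\in\ker M$. The vectors $vh_x/x$ and $vh_s/s$ are orthogonal. By (2), their sum is $2(e-v)+\theta\nu v(u_x/x+u_s/s)$. Each therefore has norm at most $\frac12+\frac54\sqrt2\,\theta\nu\psi$. The claims follow from $v\ge\frac34e$ and $\rho\ge0.9$. □

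Call $\beta$ *critical* if $\beta=0$, or if some set $B$ of columns satisfies $f+\beta r\in\operatorname{range}M_B$ and $r\notin\operatorname{range}M_B$. There are at most $4^n+1$ critical values. Let $t(\nu)\le1$ be the distance from $\nu$ to the nearest one.

The point of the next lemma is that the coefficient of $1/t(\nu)$ does not depend on the data.

**Lemma 6.2** *There is a number $\Gamma$, depending only on the data, such that $\psi(z)\le\Gamma+3\sqrt n/t(\nu)$ at every $\nu$-point with $t(\nu)>0$. For rational data, $\Gamma\le2^{\mathrm{poly}(L)}$.*

*Proof.* Choose $G\ge2n$ that bounds $\|M\|$, $\|r\|$ and the norms of the pseudoinverses of all $M_B$. Also require that the line $f+\mathbb Rr$ has distance greater than $1/G$ from every $\operatorname{range}M_B$ that it does not meet. For rational data, Cramer's rule allows $G\le2^{\mathrm{poly}(L)}$. Put $\Gamma=G^{8n+4}$.

By the pigeonhole principle there is $\tau\in[1/\Gamma,G^{-4}]$ such that no entry of $z$ lies in $(\tau,G^4\tau]$. Let $B$ index the entries above this interval and $N$ the others. Then $\|M_Nz_N\|\le G^2\tau<1/G$, so $f+\beta r\in\operatorname{range}M_B$ for some $\beta$.

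If $r\in\operatorname{range}M_B$, a solution of $Mu=r$ supported on $B$ gives $\psi\le G^2/(G^4\tau)\le\Gamma$.

Otherwise $\beta$ is critical, and $(\nu-\beta)r-M_Nz_N=M_Bw$ for some $w$ with $\|w\|\le G^2|\nu-\beta|+G^3\tau$. The vector $u=(w,z_N)/(\nu-\beta)$ then gives $\psi\le\Gamma+(1+\sqrt{2n})/|\nu-\beta|$. □

**Theorem 6.3** *Assume that $\|\bar x+\bar s\|_\infty\le\zeta$, that the start is $(\zeta e,0,\zeta e)$, and that centering follows rule (T). Let*

$$\epsilon'=\min\Big\{1,\ \frac{\epsilon}{\max\{2n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}\Big\}.$$

*(a) If $\theta\le1/(120n)$, there are at most $1+\theta^{-1}\log(1/\epsilon')$ major iterations.*

*(b) If $\theta\le1/(500\sqrt n)$, the number of major iterations is finite. If $A,b,c,\zeta,\theta,\epsilon$ are rational with total bit size $L$, it is at most $2^{4^n+\mathrm{poly}(L)}$.*

*Proof.* The algorithm stops once $\nu<\epsilon'$. Normalize to $\zeta=1$.

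(a) If $\mu_k=\nu_k$, Lemma 6.1 gives $\|\Delta z/z\|_\infty\le\frac23+24\theta n<0.9$. By induction, all feasibility steps are full.

(b) Let $a=\min\{\theta\epsilon'/2,\,1/(20\Gamma)\}$. By Lemmas 6.1 and 6.2, every iteration satisfies

$$\nu_k-\nu_{k+1}\ge\min\Big\{\frac{\theta\nu_k}2,\frac1{10\psi}\Big\}\ge\min\Big\{a,\ \max\Big\{\frac{t(\nu_k)}{60\sqrt n},\frac{\mu_k}{60n}\Big\}\Big\}.$$

At most $1/a$ iterations decrease $\nu$ by $a$ or more. Call the others slow.

Among the first $T$ iterations, consider the slow ones whose nearest critical value is $\beta$. Each decreases $\nu$ by at least $\exp(-2\theta T)/(60n)$. Above $\beta$, each multiplies $\nu-\beta$ by at most $1-1/(60\sqrt n)$. Below $\beta$, each multiplies $\beta-\nu$ by at least $1+1/(60\sqrt n)$. Since $t(\nu)\le1$, their number is at most

$$4+121\sqrt n\,\big(2\theta T+\log(60n)\big)\le T/2+4+121\sqrt n\log(60n).$$

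As $\nu_k$ decreases, the iterations split into at most $4^n+1$ consecutive groups according to their nearest critical value. Put $W=1/a+4+121\sqrt n\log(60n)$. If $T'$ iterations precede a group, and the $T$th iteration belongs to it, then $T-T'\le T/2+W$. Hence $T\le2T'+2W$. Every group is therefore finite, and the total is at most $2^{4^n+2}W$. □

## 7. Non-termination of the Algorithm

We first show that the order $1/\sqrt n$ in Theorem 6.3(b) is sharp. In the example, each update of $\mu$ moves a corner of the path away from the iterate, which never passes it.

**Theorem 7.1** *There is an absolute constant $C$ such that, whenever $C/\sqrt n\le\theta\le1/2$, some LO problem with $n$ variables, one equation and $\|\bar x+\bar s\|_\infty\le1$ has the following property. Every run from $(e,0,e)$ with rule (T) and $\rho\in[0.9,1)$ satisfies $\|b-Ax^k\|>1/n$ for all $k$.*

*Proof.* Let $m=n-2$, and denote the last two indices by $p$ and $q$. Put

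$$\omega=m^{-1/2},\qquad \gamma=m^{-2},\qquad P=(1+\theta)m-1,\qquad P'=1-\frac1{\theta m}.$$

Taking $C$ large makes $\omega/\theta$ as small as needed. Define

$$A=(1,\dots,1,1,-1),\qquad b=-P\gamma,\qquad c=(\gamma,\dots,\gamma,(1+P')\gamma,0)^T,$$

with $x^0=(1,\dots,1,\theta m,1)^T$, $s^0=e/x^0$ and $y^0=0$. The pair $\bar x=(0,\dots,0,P\gamma)^T$, $\bar s=c$ is optimal and satisfies (1).

Let $t=\nu-(1-\nu)\gamma$. At a $\nu$-point we have $s_1=\dots=s_m$ and

$$\sum_{j\le m}x_j+x_p-x_q=Pt,\qquad s_1-s_p=P't,\qquad s_p+s_q=\phi(\nu),$$

where $\phi$ is affine and increasing, with $\phi(\nu)\ge\nu$ on $[0,1]$. We prove that at the beginning of every iteration

$$t>0,\qquad \frac{1-\theta}{1+\theta}\le R:=\frac{m\mu}{PP't^2}\le1-\frac\theta2.\tag{9}$$

This suffices, since $Ax-b=P(t+\gamma)>1/n$. Initially $R=1/(1+\theta)+O(\omega)$, so (9) holds.

Assume (9). Let hats denote primal variables divided by $Pt$ and dual slacks divided by $P't$, and let $X=\sum_{j\le m}\hat x_j$. Rule (T) gives $X\hat s_1=R+O(\omega)$ and $\hat x_p\hat s_p\le2\omega^2$. Since $\hat s_1\ge1$, we get $\hat x_p\ge1-X\ge\theta/4$, and hence $\hat s_p=O(\omega)$. Then $s_q\ge t/2$, so $\hat x_q=O(\omega^2)$. Consequently,

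$$X=R+O(\omega),\qquad \hat x_p=1-R+O(\omega).$$

Suppose that the feasibility step changes $t$ to $(1-u)t$, and keep the old normalization. By (3), the two ratios of each pair sum to a number in $[8/5,8/3]$. Thus $\hat s_p^+$ and $\hat x_q^+$ are $O(\omega)$, and $\hat s_1^+=1-u+O(\omega)$. In particular, $0\le u\le1+O(\omega)$.

Average (3) over $j\le m$ with weights $x_j$, which are proportional to $v_j^2$. Since $\sum v_j|1-v_j|/\sum v_j^2=O(\omega)$, we obtain $X^+/X=1+u+O(\omega)$. Therefore

$$\hat x_p^+=1-u-R(1+u)+O(\omega).\tag{10}$$

Let $u_*=(1-R)/(1+R)$, so that $u_*\le\theta$ by (9). Positivity in (10) gives $u\le u_*+O(\omega)<1$. Hence $t$ remains positive, and

$$R^+=\frac{(1-\theta)R}{(1-u)^2}\le\frac{1-\theta}{1-u_*^2}+O(\omega)\le\frac1{1+\theta}+O(\omega)\le1-\frac\theta2 .$$

It remains to bound $R^+$ from below. If $\alpha=1$, then $u\ge\theta$ and $R^+\ge R$.

Otherwise some variable is multiplied by exactly $\eta\le0.1$. The ratios of $s_1$ and $s_q$ lie in $[0.4,1.1]$; for $s_q$ this follows from $\phi(\nu)/2\le\phi(\nu^+)\le\phi(\nu)$. By (10), the ratio of $x_p$ is at most $1.1$. Hence the ratios of $x_1,\dots,x_m$, $x_q$ and $s_p$ are at least $0.5$. The blocking variable must be $x_p$, and (10) gives $u=\rho u_*+O(\omega)$. Since

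$$\frac{R}{(1-0.9u_*)^2}\ge\frac{1-u_*}{1-0.8u_*}\ge1-\frac\theta3,$$

we conclude that $R^+\ge(1-\theta)(1-\theta/3)-O(\omega)\ge(1-\theta)/(1+\theta)$. □

The last example is specific to a single centering step. The feasibility step and the centering step are blocked by the two members of one complementary pair, and their effects on the quotient of that pair almost cancel. It covers the values $\theta=0.5$, $\rho=0.9999$ used in [4].

**Theorem 7.2** *There is an absolute constant $C$ such that, for $\theta\in(0,1/2]$, $\rho\in[0.9,1)$ and every odd $n\ge C/(\eta\theta^8)$, some LO problem with $n$ variables, one equation and $\|\bar x+\bar s\|_\infty\le1$ has the following property. The run from $(e,0,e)$ with exactly one centering step per major iteration satisfies $\nu_k\ge1/2$ for all $k$.*

*Proof.* Let $n=2m+1$, with indices $0,\dots,2m$, and let $b=0$. The entries of the row $A$ and of $c$ are

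$$(a_j,c_j)=\begin{cases}(1,\ 1),&j=0,\\ (m^{-1/2},\ 0),&1\le j\le m,\\ (-(1-\theta/4)m^{-1/2},\ 1),&m<j\le2m.\end{cases}$$

Then $\bar x=0$, $\bar s=c$ is optimal. Eliminating the other unknowns from (2) gives $\Delta x_0-W\Delta s_0=F$, where $W=\sum_{j\ge1}a_j^2x_j/s_j$ and

$$F=-\vartheta-\sum_{j\ge1}a_j\Big(2\sqrt{\mu x_j/s_j}-2x_j+\vartheta+\vartheta(1-c_j)x_j/s_j\Big).$$

Write $r=\sqrt{x_0/s_0}$, $w=\sqrt{x_0s_0}$, $D=3/\sqrt\eta$ and $\Phi=\theta^2\sqrt m/8$. Then $D/\Phi=O(\theta^2/\sqrt C)$. Let $\omega$ be a sufficiently small absolute multiple of $\theta^2$. We show by induction that after $l$ steps of either kind,

$$|\nu-1|,\ |x_j-1|,\ |s_j-1|\le\omega\quad(j\ge1),\qquad 1/D\le r\le D,\qquad w\le2^{-l}.\tag{11}$$

Under (11) we have $1\le W\le3$ and

$$F/\sqrt m=\tfrac\theta2(1-\sqrt\mu)-\vartheta\big(1+\tfrac\theta4+m^{-1/2}\big)+O(\omega).$$

Thus $F\le-\Phi$ in a feasibility step. In a centering step $\mu\le1-\theta$, so $F\ge\Phi$. With $p=2(\sqrt\mu-w)$, the last equation of (2) yields

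$$\frac{\Delta x_0}{x_0}=\frac{F+Wp/r}{w(r+W/r)},\qquad \frac{\Delta s_0}{s_0}=\frac{rp-F}{w(r+W/r)} .$$

For large $C$, these quotients have the signs of $F$ and $-F$, and moduli at least $\Phi/(8Dw)$. Also $\Delta s_0=O(\sqrt m)$, so $\Delta x_j$ and $\Delta s_j$ are $O(1)$ for $j\ge1$. Hence $x_0$ blocks every feasibility step, $s_0$ blocks every centering step, and $\alpha\le8Dw/\Phi$.

The blocking variable is multiplied by $\eta$. By (3), its partner is multiplied by $1+\rho+\xi$, where

$$|\xi|=\alpha|p|/w\le16D(\sqrt\mu+w)/\Phi\le\tfrac12 .$$

So $w^2$ is multiplied by at most $2.5\eta\le1/4$, which gives the last part of (11). Summing over all steps so far, we find

$$\sum\alpha\le16D/\Phi,\qquad \sum|\xi|=O\big(D/(\theta\Phi)\big)\le1 .$$

For large $C$, the first estimate gives the first part of (11).

Over a major iteration the two factors $\eta$ in $r^2$ cancel, and $\log r^2$ changes by at most the sum of the two values of $|\xi|$. Therefore $r^2\in[1/3,3]$ after every centering step, and $r^2\in[\eta/9,3]$ after every feasibility step. This completes the induction. □

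**Remark 7.3** Separate primal and dual step lengths do not remove these examples. Take the direct sum of a normalized problem and its mirror image, in which the affine spaces of $x$ and $s$ are exchanged. The primal and dual iterates are then $(x,s)$ and $(s,x)$, so both ratio tests return the common length of the original run. Theorems 5.3, 7.1 and 7.2 thus carry over with $2n$ variables. Under (T), the centering procedure must preserve this symmetry, as exact centering and damped centering steps do.

## 8. Conclusion

A ratio test does not extend the polynomiality of the algorithm in [4] beyond update parameters of order $1/n$. With centering to a tolerance, the worst case among problems of polynomial bit size has three ranges. The number of major iterations is $O(L/\theta)$ for $\theta\le1/(120n)$. It is $2^{2^{\Theta(n)}}$ for $C(\rho)/n\le\theta\le1/(500\sqrt n)$, and infinite for $C/\sqrt n\le\theta\le1/2$.

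The cause is that $\mu$ keeps decreasing after a shortened step. If $\mu$ is multiplied by $1-\alpha\theta$ instead, then $\mu=\nu$ throughout. Under (T), Lemma 6.1 then gives $\alpha\theta\ge\theta/(1+30\theta n)$, and hence $O((n+1/\theta)L)$ major iterations.

Our constants are large, especially for $\rho$ close to 1, so the results do not conflict with the experiment in [4]. We have not determined the termination threshold under rule (F).
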